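# Online Optimization Beyond the Path-Length: Horizon-Free Regret under Unknown Nonlinear Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to track the minimizer of a time-varying, smooth, strongly convex loss from one gradient per round. Existing bounds either charge for the path-length $C_T$ of the minimizers or rely on a model of their motion. We introduce a model-free measure, the *distortion* $S_T$, which charges only for changes in the shape of the path. It is at most $2C_T$, and it stays bounded along every bounded orbit of every nonexpansive map. In dimension $d$, one deterministic algorithm has cumulative squared tracking error $O(d^2(1+S_T))$ and dynamic regret $O(d^{3/2}\sqrt{(1+C_T)(1+S_T)})$. The first bound also holds for the regret when the minimizers are interior. Unknown nonlinear nonexpansive dynamics can therefore be tracked at a total cost that is polynomial in the dimension and independent of the horizon. We show that the first bound is optimal in both $d$ and $S_T$, and that the geometric mean in the second is unavoidable.

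## I. Introduction

A basic task in control and learning is to follow a moving parameter that is observed only through gradients of a loss. Performance is measured by dynamic regret [2], which here compares the learner with the instantaneous minimizers. For smooth and strongly convex losses, Mokhtari, Shahrampour, Jadbabaie and Ribeiro [1] proved that online gradient descent (OGD) has regret $O(1+C_T)$, where $C_T$ is the distance traveled by the minimizers. Later work weakened the assumptions and added other measures of movement [3]–[5].

These bounds treat all movement as difficult. A parameter that turns around a circle at constant speed is easy to predict, yet its path-length is linear in $T$. Hall and Willett [6] showed that a learner who knows a nonexpansive model $\Phi$ of the motion pays only for deviations from it. They also learned $\Phi$ within finite or parametric families by covering them. Covering all nonexpansive maps is too expensive, since their metric entropy at resolution $\delta$ is of order $\delta^{-d}$. In control, exact tracking is likewise obtained by building a model of the motion into the algorithm [8], [9].

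We show that no such model has to be supplied. We bound the tracking error by the variation of the distances $\|x_t^*-x_{t-k}^*\|$ over time, averaged over the lag $k$. This one quantity is controlled by the path-length, and also by the deviation from every nonexpansive model at once. The algorithm combines the gradient step of [1] with a linear filter that is refitted at each round. The filter obeys a purely multiplicative error bound, so it can keep changing without accumulating any cost that depends on $T$.

The closest work on nonlinear prediction is by Dogariu, Brahmbhatt and Hazan [10]. They predict exactly observed Lipschitz outputs of a nonexpansive system, with error polylogarithmic in $T$ and in an instance-dependent observability constant. We treat only affine outputs. In exchange, our bounds are uniform over all nonexpansive systems, do not grow with $T$, allow adversarial disturbances, and need only gradient feedback.

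Several ingredients have precedents. Self-reproducing filters of small norm underlie adaptive denoising [11]. Controlling least squares by writing the present as a small combination of the past appears in [12]. Multiplicative energy bounds are the subject of $H^\infty$ filtering [13]. The monotonicity of lagged distances along nonexpansive orbits is classical in nonlinear ergodic theory [14].

## II. Problem Formulation

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with diameter at most $D>0$. We translate it so that $0\in\mathcal X$. At round $t$ the learner plays $x_t\in\mathcal X$, an adversary picks a loss $f_t$, and the learner sees $\nabla f_t(x_t)$. With $x_t^*=\arg\min_{\mathcal X}f_t$, the dynamic regret is

$$\mathbf{Reg}_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big).$$

We speak of the *interior case* when $\nabla f_t(x_t^*)=0$ for all $t$. All norms are Euclidean, and a map is *nonexpansive* if it is 1-Lipschitz.

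### A. Measures of variation and bounds on dynamic regret

For a sequence $u_1,\dots,u_T$, the path-length and the deviation from a map $\Phi$ are

$$C(u)=\sum_{t=2}^T\|u_t-u_{t-1}\|,\qquad C'(u;\Phi)=\sum_{t=2}^T\|u_t-\Phi(u_{t-1})\|.$$

We define the *distortion* of the sequence as

$$S(u)=\max_{K\ge1}\ \frac1K\sum_{k=1}^K\ \sum_{t=k+2}^T\Big|\,\|u_t-u_{t-k}\|-\|u_{t-1}-u_{t-k-1}\|\,\Big|. \tag{1}$$

The inner sum is the total variation of the distance at lag $k$. It vanishes when shifting time moves the path rigidly. For $u_t=x_t^*$ we write $C_T$, $C_T'(\Phi)$ and $S_T$.

**Proposition 1.** *If $u$ has diameter at most $D$, then $S(u)\le 2C(u)$, and $S(u)\le D+4C'(u;\Phi)$ for every nonexpansive $\Phi$.*

*Proof.* See Section VII-A. ∎

Table I compares our results with earlier ones. There $V_T=\sum_t\sup_{\mathcal X}|f_t-f_{t-1}|$, and the diameter and curvature constants are suppressed.

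**Table I. Bounds on dynamic regret**

| Reference | Losses | Given model | Regret rate |
|---|---|---|---|
| [6] | Convex | Finite or parametric family containing $\Phi$ | $\tilde O(\sqrt T(1+C_T'(\Phi)))$ |
| [7] | Convex | $\Phi$ | $O(\sqrt{T(1+C_T'(\Phi))})$ |
| [1] | Smooth, strongly convex | None | $O(1+C_T)$ |
| [3] | Smooth, convex, interior | None | $O(1+C_T)$ |
| [4], [5] | Smooth, strongly convex, interior, several gradients per round | None | $O(1+\min\{C_T,\ \sum_t\lVert x_t^*-x_{t-1}^*\rVert^2,\ V_T\})$ |
| This work | Smooth, strongly convex | None | $O(d^{3/2}\sqrt{(1+C_T)(1+S_T)})$ |
| This work | Smooth, strongly convex, interior | None | $\Theta(d^2(1+S_T))$ |

## III. Online Gradient Descent with a Learned Filter

The algorithm uses the smoothness constant $L$, the condition number $\kappa=L/\mu$ (see Section IV), and an integer $n\ge1$. The default choice is $n=d$. Set

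$$\varepsilon=\frac1{12\kappa},\qquad m=\frac{8n}{\varepsilon^2},\qquad \beta=1-\frac1m,\qquad\theta=\sqrt\beta .$$

A *filter* is a real square-summable sequence $c=(c_0,c_1,\dots)$, identified with the power series $c(z)=\sum_k c_kz^k$. It is *monic* if $c_0=1$. For a vector sequence $u$ that is bounded on $(-\infty,t]$, define

$$(c\star u)_t=\sum_{k\ge0}c_k\theta^k u_{t-k},\qquad E_t(u)=\sum_{j\ge0}\beta^j\|u_{t-j}\|^2 .$$

The learner keeps a prediction $y_t$ and turns each gradient into a pseudo-observation $p_t$ of the minimizer. We put $p_t=y_t=0$ for $t\le0$. After round $t$ the learner solves

$$J_t=\min_{c\text{ monic},\ N(c)>0}\ \frac{E_t(c\star p)}{N(c)},\qquad N(c)=1-\frac{\|c\|^2-1}{\varepsilon}. \tag{2}$$

The coefficients $c_k$ with $k\ge t$ do not affect the numerator and can be set to zero. Thus (2) is a convex program in $t-1$ variables. If $p_1=\dots=p_t=0$, we take $c=1$. Otherwise the first nonzero $p_s$ keeps the numerator bounded away from zero, so the ratio diverges as $N(c)\to0$ and a minimizer exists.

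> **Algorithm 1.** Set $y_1=0$. For $t=1,2,\dots$:
>
> 1. Play $x_t=\Pi_{\mathcal X}(y_t)$ and observe $\nabla f_t(x_t)$.
> 2. Compute $\hat x_t=\Pi_{\mathcal X}\big(x_t-\nabla f_t(x_t)/L\big)$.
> 3. Set $p_t=y_t+\kappa(\hat x_t-y_t)$.
> 4. Find a minimizer $c^t$ of (2).
> 5. Predict $y_{t+1}=-\sum_{k\ge1}c_k^t\theta^kp_{t+1-k}$.

Here $\Pi_{\mathcal X}$ is the Euclidean projection. Step 3 resembles the averaging step of [1], with weight $\kappa$ in place of a weight in $(0,1]$. Step 4 is a ridge regression whose penalty, $J_t/\varepsilon$, is set by its own fitting error. This choice gives the following bound on the innovations $r_t=p_t-y_t$.

**Proposition 2.** *For any sequence $p_1,p_2,\dots$, steps 4 and 5 ensure $E_t(r)\le(1+\varepsilon)J_t$ for all $t$.*

*Proof.* See Section VII-B. ∎

The bound has no additive term. This matters because the best filter for a nonlinear orbit can change over time, and a fixed charge per window would add up with the horizon.

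## IV. Regret Analysis

We work under the assumptions of [1].

**Assumption 1.** Each $f_t$ is $\mu$-strongly convex on $\mathcal X$, with $\mu>0$.

**Assumption 2.** Each $\nabla f_t$ is $L$-Lipschitz on $\mathcal X$.

**Assumption 3.** $\|\nabla f_t(x)\|\le G$ for all $t$ and all $x\in\mathcal X$.

One gradient says little about the minimizer. We will only know that $\|p_t-x_t^*\|^2\le(1-1/\kappa)\|r_t\|^2$. The observation error is thus adversarial and may be almost as large as the innovation. To keep the loop stable, the predictor must amplify this error by a factor close to one.

**Proposition 3.** *For every bounded sequence $u$, every $t$, and every monic filter $c$ with $\|c\|^2\le1+\varepsilon^2/2$,*

$$E_t(r)\le(1+4\varepsilon)\,E_t(p-u)+\frac3\varepsilon\,E_t(c\star u). \tag{3}$$

*Proof.* See Section VII-C. ∎

The next result is the geometric part of the analysis. At each time, a path of small distortion is almost annihilated by a filter of the kind allowed in (3).

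**Proposition 4.** *Let $\xi_1,\dots,\xi_\tau\in\mathbb R^n$ have diameter at most $D$, path-length $C$ and distortion $S$. For $t\le0$, let $\xi_t$ be the mean of these points. There are numbers $W_t\ge8m\beta^{t-1}D^2$, for $1\le t\le\tau$, with the following two properties.*

*(i) For each $t$ there is a monic filter $c$ with $c(\theta)=0$, $\|c\|^2\le1+\varepsilon^2/2$ and $E_t(c\star\xi)\le8nW_t$.*

*(ii) The numbers satisfy*

$$\max_tW_t\le16mD(D+S),\qquad \sum_tW_t\le64m^2D(D+S),$$

$$\sum_t\sqrt{W_t}\le35\,m^{3/2}\sqrt{(D+C)(D+S)} .$$

*Proof.* See Section VII-D. ∎

Together these propositions give the main result. We state it on an arbitrary time interval, and we allow the minimizers to be affine images of a hidden state.

**Theorem 1.** *Run Algorithm 1 under Assumptions 1 and 2. Let $I$ be any interval of rounds. Suppose that $x_t^*=H(\xi_t)$ for $t\in I$, where $H:\mathbb R^n\to\mathbb R^d$ is affine and nonexpansive and $\xi=(\xi_t)_{t\in I}$ has diameter at most $D$. Then, for an absolute constant $K_0$,*

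$$\sum_{t\in I}\|x_t-x_t^*\|^2\le K_0\,\kappa^4n^2\,D\,\big(D+S(\xi)\big), \tag{4}$$

$$\sum_{t\in I}\|x_t-x_t^*\|\le K_0\,\kappa^3n^{3/2}\sqrt{\big(D+C(\xi)\big)\big(D+S(\xi)\big)} . \tag{5}$$

*Proof.* See Section VII-E. ∎

The algorithm knows none of $I$, $H$, $\xi$, $D$ or $T$. The bounds hold for every loss sequence, so the adversary may be adaptive.

**Corollary 1.** *Under Assumptions 1–3, Algorithm 1 with $n=d$ satisfies*

$$\mathbf{Reg}_T\le K_0\,G\kappa^3d^{3/2}\sqrt{(D+C_T)(D+S_T)} . \tag{6}$$

*In the interior case it also satisfies*

$$\mathbf{Reg}_T\le \tfrac12K_0L\kappa^4d^2D\,(D+S_T)\le K_0L\kappa^4d^2D\Big(D+2\inf_\Phi C_T'(\Phi)\Big), \tag{7}$$

*where the infimum runs over all nonexpansive maps.*

*Proof.* Apply Theorem 1 with $\xi_t=x_t^*$. The loss gap at round $t$ is at most $G\|x_t-x_t^*\|$. In the interior case it is at most $\frac L2\|x_t-x_t^*\|^2$. The last inequality is Proposition 1. ∎

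The following cases show what the bounds cover.

**Arbitrary motion.** Since $S_T\le2C_T$, bound (6) recovers the order $O(1+C_T)$ of [1], with a larger dependence on $d$ and $\kappa$. It improves that order whenever $1+S_T=o(C_T)$.

**Unknown nonlinear dynamics.** Suppose $x_{t+1}^*=\Phi(x_t^*)$ for a nonexpansive $\Phi$, such as a rotation followed by a saturation. Then $\sum_{t\ge1}\|x_t-x_t^*\|^2=O(\kappa^4d^2D^2)$. The tracking error tends to zero even if the minimizer never slows down. The same conclusion holds under summable disturbances.

**Hidden states.** Suppose the minimizer is an affine output of a bounded nonexpansive system in $\mathbb R^n$. Then the bounds depend on $n$ and not on $d$. After a change of coordinates, this includes systems that are nonexpansive for an unknown inner product.

**Switching dynamics.** If the dynamics change at unknown times, we sum (4) over the resulting intervals. Each change adds $O(\kappa^4n^2D^2)$.

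## V. Lower Bounds

All instances below use quadratic losses with $\mu=L=1$ and $D,G\le3$. The bounds hold for randomized learners that see the whole loss after each round, and the adversary is oblivious.

### A. Dependence on dimension and distortion

**Theorem 2.** *Let $d\ge2$ and $q=\lfloor d/2\rfloor$. Let $B\ge1$ be an integer and $T\ge Bq^3$. For every learner there is an interior instance with $S_T\le14B$ and $\mathbb E\,\mathbf{Reg}_T\ge Bq^2/2$.*

*Proof.* See Section VII-F. ∎

Hence, for fixed $D$, $\mu$ and $L$ and a long enough horizon, the minimax regret in the interior case is $\Theta(d^2(1+S_T))$.

### B. Active constraints and expanding maps

**Theorem 3.** *Let $d=2k+1$ with $k\ge1$, and fix a learner.*

*(a) For every $B$ dividing $T$, there are an instance and a nonexpansive $\Phi$ with $C_T\le3T$, $C_T'(\Phi)\le(B-1)/2$, $S_T\le3B$ and*

$$\mathbb E\,\mathbf{Reg}_T\ge\tfrac1{23}\,T^{-1/k}\sqrt{TB}.$$

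*(b) For every $\eta\in(0,1]$, there is an interior instance whose minimizers form an exact orbit of a $(1+\eta)$-Lipschitz map, and*

$$\mathbb E\,\mathbf{Reg}_T\ge\tfrac1{16}\,\eta\,T^{1-2/k}.$$

*Proof.* See Section VII-G. ∎

With $k=\lceil\log_2T\rceil$, part (a) matches (6) up to a factor $O(\log^{3/2}T)$. Taking $B=1$ shows that (7) fails when constraints are active, even for exact orbits. Part (b) shows that Lipschitz constant one is the threshold. For any larger constant and $d\ge7$, the regret grows polynomially in $T$, with an exponent that tends to one as $d$ grows.

## VI. Conclusions

For smooth and strongly convex losses, the squared tracking error is governed by how much the path of minimizers changes shape. This gives horizon-free guarantees against all nonexpansive dynamics at once, from one gradient per round.

Some questions remain open. The factor $d^2$ is optimal in terms of the distortion. For exact nonexpansive orbits, however, we only know the lower bound $\Omega(d)$, given by $x_t^*=\pm e_t$ for $t\le d$. We do not claim that the powers of $\kappa$, or the factor $d^{3/2}$ in (6), are optimal. Finally, the size of program (2) grows with $t$, and a version with bounded memory would be useful.

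## VII. Appendix

We use two facts about filters. First, all series involved converge absolutely, so

$$c\star(c'\star u)=c'\star(c\star u)=(cc')\star u,$$

where $cc'$ is the product of power series.

Second, fix $t$ and let $\hat u(z)=\sum_{j\ge0}\theta^ju_{t-j}z^j$. The vector $\theta^j(c\star u)_{t-j}$ is the $j$th Fourier coefficient of $\bar c\,\hat u$ on the unit circle. Writing $\int$ for the mean over the circle, Parseval's identity gives

$$E_t(u)=\int\|\hat u\|^2,\qquad E_t(c\star u)\le\int|c|^2\|\hat u\|^2 . \tag{8}$$

### A. Proof of Proposition 1

Fix $k$ and let $d_t=\|u_t-u_{t-k}\|$. By the triangle inequality,

$$|d_t-d_{t-1}|\le\|u_t-u_{t-1}\|+\|u_{t-k}-u_{t-k-1}\|,$$

which gives the first claim.

Next let $w_t=\|u_t-\Phi(u_{t-1})\|$. Since $\Phi$ is nonexpansive, $d_t-d_{t-1}\le w_t+w_{t-k}$. The increases of $d_t$ therefore total at most $2C'(u;\Phi)$. Since $0\le d_t\le D$, its decreases total at most $D+2C'(u;\Phi)$. ∎

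### B. Proof of Proposition 2

Set $J_0=0$ and $c^0=1$. It suffices to prove

$$J_{t+1}\ge\beta J_t+\frac{\|r_{t+1}\|^2}{1+\varepsilon}. \tag{9}$$

For monic $c$, define

$$Q(c)=E_t(c\star p)-J_tN(c).$$

Then $Q(c)\ge0$. This follows from (2) if $N(c)>0$ and is trivial otherwise. Also $Q(c^t)=0$. Since $Q$ is quadratic and is minimized at $c^t$, every filter $v$ with $v_0=0$ satisfies

$$Q(c^t+v)=E_t(v\star p)+J_t\|v\|^2/\varepsilon .$$

Let $c=c^t+v$ and $\zeta=(v\star p)_{t+1}$. Evaluating the identity $c^t\star(v\star p)=v\star(c^t\star p)$ at time $t+1$ gives

$$\zeta=\sum_{k\ge1}v_k\theta^k(c^t\star p)_{t+1-k}-\sum_{k\ge1}c_k^t\theta^k(v\star p)_{t+1-k}.$$

We apply Cauchy–Schwarz twice and use $E_t(c^t\star p)=J_tN(c^t)$:

$$\begin{aligned}
\|\zeta\|^2&\le\beta\Big(\|v\|\sqrt{J_tN(c^t)}+\sqrt{\|c^t\|^2-1}\,\sqrt{E_t(v\star p)}\Big)^2\\
&\le\beta\big(\varepsilon N(c^t)+\|c^t\|^2-1\big)\,Q(c)=\varepsilon\beta\,Q(c).
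\end{aligned}$$

Step 5 of the algorithm says that $r_{t+1}=(c^t\star p)_{t+1}$. Therefore

$$\begin{aligned}
E_{t+1}(c\star p)&=\beta J_tN(c)+\beta Q(c)+\|r_{t+1}+\zeta\|^2\\
&\ge\beta J_tN(c)+\|\zeta\|^2/\varepsilon+\|r_{t+1}+\zeta\|^2\\
&\ge\beta J_tN(c)+\|r_{t+1}\|^2/(1+\varepsilon).
\end{aligned}$$

Dividing by $N(c)\in(0,1]$ and minimizing over $c$ proves (9). ∎

### C. Proof of Proposition 3

Let $\nu=p-u$ and $J=J_t$. If $J\le(1+\varepsilon)E_t(\nu)$, then (3) follows from Proposition 2. So assume $J>(1+\varepsilon)E_t(\nu)$. We will modify $c$ so that it does not amplify $\nu$.

On the unit circle, define

$$\sigma=J/\varepsilon+(1+\varepsilon)\|\hat\nu\|^2.$$

This function is continuous, positive and invariant under conjugation. Let $\psi$ be the outer function with modulus $\sqrt\sigma$ [15, Ch. 17]. Both $\psi$ and $1/\psi$ are bounded and analytic in the disc, with real coefficients. Moreover $|\psi|^2=\sigma$ almost everywhere on the circle, and $\psi(0)^2=\exp\int\log\sigma$. Jensen's inequality and (8) give

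$$\psi(0)^2\le J/\varepsilon+(1+\varepsilon)E_t(\nu)\le(1+1/\varepsilon)J. \tag{10}$$

Hence $\varphi=\psi(0)/\psi$ is monic and satisfies $|\varphi|^2\le1+\varepsilon$. The product $c'=\varphi c$ is a monic filter, so $Q(c')\ge0$. Using this, Young's inequality and (8), we obtain

$$\begin{aligned}
(1+1/\varepsilon)J&\le J\|c'\|^2/\varepsilon+(1+\varepsilon)E_t(c'\star\nu)+(1+1/\varepsilon)E_t\big(\varphi\star(c\star u)\big)\\
&\le\int|c'|^2\sigma+\frac{(1+\varepsilon)^2}{\varepsilon}E_t(c\star u)\\
&\le\psi(0)^2\|c\|^2+\frac2\varepsilon E_t(c\star u).
\end{aligned}$$

By (10) and $\|c\|^2\le1+\varepsilon^2/2$,

$$\psi(0)^2\|c\|^2\le J/\varepsilon+(1+\varepsilon)E_t(\nu)+\varepsilon J.$$

Thus

$$(1-\varepsilon)J\le(1+\varepsilon)E_t(\nu)+\frac2\varepsilon E_t(c\star u).$$

Since $\varepsilon\le1/5$, we have $(1+\varepsilon)^2/(1-\varepsilon)\le1+4\varepsilon$ and $(1+\varepsilon)/(1-\varepsilon)\le3/2$. Proposition 2 now gives (3). ∎

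### D. Proof of Proposition 4

For $k\ge1$ and $s,t\le\tau$, define

$$\Delta_s(k)=\big|\,\|\xi_s-\xi_{s-k}\|^2-\|\xi_{s-1}-\xi_{s-k-1}\|^2\big|,\qquad
\Lambda_t=\sum_{s\le t}\sum_{k\ge1}\theta^{\,t-s+k}\Delta_s(k).$$

Steps 1 and 2 prove (i) for any positive $W_t\ge\Lambda_t$. Step 3 chooses $W_t$. Throughout we use Bernoulli's inequality in the form $\sum_{j\ge0}\beta^{j/i}\le im$ for $i\ge1$.

*Step 1: filtered paths have nearly constant norm.* Let $c(\theta)=0$. The weights $c_i\theta^i$ then sum to zero, so

$$\|(c\star\xi)_t\|^2=-\sum_{i\ge0}\sum_{k\ge1}c_ic_{i+k}\,\theta^{2i+k}\,\|\xi_{t-i}-\xi_{t-i-k}\|^2 .$$

Replacing $t$ by $t-l$ changes the squared distance in term $(i,k)$ by at most $\sum_{t-i-l<s\le t-i}\Delta_s(k)$. For these $s$ we have $\theta^{2i}\le\theta^{t-s-l}$. Also $\sum_i|c_ic_{i+k}|\le\|c\|^2$ for each $k$. Hence

$$\|(c\star\xi)_t\|^2\le\|(c\star\xi)_{t-l}\|^2+\theta^{-l}\Lambda_t\|c\|^2 .$$

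Multiplying by $\beta^l$ and summing over $l\ge0$ gives

$$m\,\|(c\star\xi)_t\|^2\le E_t(c\star\xi)+\lambda\|c\|^2,\qquad\text{where }\lambda=2mW_t. \tag{11}$$

*Step 2: a determinant bound.* Let $b(z)=(\theta-z)/(1-\theta z)$. Then $b(0)=\theta$, $b(\theta)=0$, and $|b|=1$ on the circle. Put $w_j=\theta^j(b\star\xi)_{t-j}\in\mathbb R^n$. Since $\xi_s$ is constant for $s\le0$, we have $w_j=0$ for $j\ge t$. For $0\le i,j<t$, define

$$\Gamma_{ij}=\langle w_i,w_j\rangle,\qquad A_{ij}=\lambda\,\mathbf 1_{i=j}+\sum_{l\ge0}\langle w_{i+l},w_{j+l}\rangle .$$

The matrix $A$ is positive definite, and $\Gamma$ is positive semidefinite with rank at most $n$. For a polynomial $a$ of degree less than $t$,

$$a^\top\Gamma a=\|(ba\star\xi)_t\|^2,\qquad a^\top Aa=E_t(ba\star\xi)+\lambda\|a\|^2 .$$

Since $\|ba\|=\|a\|$, inequality (11) gives $\Gamma\preceq A/m$. By the rank bound,

$$\det(A-\Gamma)\ge\beta^n\det A.$$

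Let $A'$ be $A$ without its first row and column. Shifting indices shows that $A-\Gamma=\operatorname{diag}(A',\lambda)$. Therefore

$$\min_{a_0=1}a^\top Aa=\frac{\det A}{\det A'}=\frac{\lambda\det A}{\det(A-\Gamma)}\le\lambda\beta^{-n}.$$

Take the minimizer $a$ and let $c=ba/\theta$. This filter is monic, vanishes at $\theta$, and satisfies

$$E_t(c\star\xi)+\lambda\|c\|^2\le\lambda\beta^{-n-1}\le\lambda(1+4n/m),$$

where the last step uses $m\ge4n$. Since $\|c\|\ge1$ and $4n/m=\varepsilon^2/2$, claim (i) follows.

*Step 3: bounding $\Lambda_t$.* Let $\gamma=\sqrt\theta$, and let $o$ be the mean of $\xi_1,\dots,\xi_\tau$. The terms of $\Lambda_t$ with $s\le0$ vanish. We split the others into inner terms, with $k\le s-2$, and boundary terms, with $k\ge s-1$.

For an inner term, let $\delta_s(k)$ be the corresponding summand in (1). Define

$$h_t=\sum_{s\le t}\ \sum_{1\le k\le s-2}\gamma^{\,t-s+k}\delta_s(k),\qquad \ell_t=\sum_{j=2}^t\gamma^{\,t-j}\|\xi_j-\xi_{j-1}\| .$$

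Both distances in $\Delta_s(k)$ are at most $D$. By the triangle inequality, they are also at most $\gamma^{-(t-s+k)}\ell_t$. Factoring the difference of squares shows that the inner terms total at most $2\min\{D,\ell_t\}\,h_t$.

Summation by parts in $k$, together with (1), gives

$$\sum_k\gamma^k\sum_s\delta_s(k)\le S\sum_{k\ge1}\gamma^k\le4mS.$$

Consequently

$$h_t\le4mS,\qquad\sum_th_t\le16m^2S,\qquad\sum_t\ell_t\le4mC. \tag{12}$$

The boundary terms with $k=s-1$ total at most $t\theta^{t-1}D^2\le4m\gamma^{t-1}D^2$. For $k\ge s$ we have $\Delta_s(k)=|g_s|$, where $g_s=\|\xi_s-o\|^2-\|\xi_{s-1}-o\|^2$. These terms total at most $2m\theta^t\sum_{s=1}^\tau|g_s|$.

We have $|g_1|\le D^2$. Because $o$ is the mean, for $s\ge2$,

$$\tau g_s=\sum_{j=2}^\tau\Big(\|\xi_s-\xi_j\|^2-\|\xi_{s-1}-\xi_{j-1}\|^2\Big)+\|\xi_s-\xi_1\|^2-\|\xi_{s-1}-\xi_\tau\|^2 .$$

When we sum over $s$, each inner term $\Delta_s(k)\le2D\delta_s(k)$ appears twice. Using (1) with $K=\tau$, we get $\sum_s|g_s|\le2D^2+4DS$. Altogether,

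$$\Lambda_t\le W_t:=8m\gamma^{t-1}D(D+S)+2\min\{D,\ell_t\}\,h_t .$$

Clearly $W_t\ge8m\beta^{t-1}D^2$. The first two bounds in (ii) follow from (12). For the third, Cauchy–Schwarz and (12) give

$$\sum_t\sqrt{W_t}\le8m\sqrt{8mD(D+S)}+\sqrt{128\,m^3CS}\le35\,m^{3/2}\sqrt{(D+C)(D+S)}.\qquad ∎$$

### E. Proof of Theorem 1

Proposition 2 of [1], with stepsize $1/L$ and averaging weight one, states that

$$\|\hat x_t-x_t^*\|^2\le(1-1/\kappa)\|x_t-x_t^*\|^2.$$

Projection gives $\|x_t-x_t^*\|\le\|y_t-x_t^*\|$. Expanding the definition of $p_t$, we find

$$\begin{aligned}
\|p_t-x_t^*\|^2&=\kappa\|\hat x_t-x_t^*\|^2-(\kappa-1)\|y_t-x_t^*\|^2+\kappa(\kappa-1)\|\hat x_t-y_t\|^2\\
&\le\kappa(\kappa-1)\|\hat x_t-y_t\|^2=(1-1/\kappa)\|r_t\|^2 .
\end{aligned} \tag{13}$$

In particular $\|x_t-x_t^*\|\le\|y_t-x_t^*\|\le2\|r_t\|$, so it suffices to bound the innovations.

Write $I=\{t_0,\dots,t_1\}$. Extend $\xi$ to times before $t_0$ by its mean, and let $u_s=H(\xi_s)$. Then $u_s=x_s^*$ on $I$. For $s<t_0$, the point $u_s$ is the mean of the minimizers on $I$, so it lies in $\mathcal X$. By (13), or by $p_s=0\in\mathcal X$ when $s\le0$,

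$$\|p_s-u_s\|\le\sqrt{1-1/\kappa}\,\|r_s\|+D\,\mathbf 1_{s<t_0}.$$

Hence, for $t\in I$,

$$E_t(p-u)\le(1+\varepsilon)(1-1/\kappa)E_t(r)+\frac2\varepsilon\,m\beta^{\,t-t_0+1}D^2 .$$

Apply Proposition 4 to $\xi$, with the numbers $W_t$ reindexed by $t\in I$. Its filter annihilates constants and $H$ is affine and nonexpansive, so $E_t(c\star u)\le E_t(c\star\xi)\le8nW_t$.

We insert both estimates into (3). The choice of $\varepsilon$ gives

$$(1+4\varepsilon)(1+\varepsilon)(1-1/\kappa)\le1-\frac1{2\kappa}.$$

The lower bound on $W_t$ shows that the term containing $D^2$ contributes at most $W_t/\varepsilon$. Therefore

$$E_t(r)\le2\kappa\cdot\frac{25\,nW_t}{\varepsilon}=600\,\kappa^2nW_t\qquad(t\in I). \tag{14}$$

Summing the identity $\|r_t\|^2=E_t(r)-\beta E_{t-1}(r)$ over $I$ gives

$$\sum_{t\in I}\|r_t\|^2\le\frac1m\sum_{t\in I}E_t(r)+E_{t_1}(r).$$

The same telescoping applies to the discounted sums $\sum_{j\ge0}\beta^j\|r_{t-j}\|$, which are at most $\sqrt{mE_t(r)}$. It gives

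$$\sum_{t\in I}\|r_t\|\le\frac1{\sqrt m}\sum_{t\in I}\sqrt{E_t(r)}+\sqrt{mE_{t_1}(r)} .$$

By (14) and Proposition 4(ii), these two right-hand sides are, respectively,

$$O\big(\kappa^2nm\,D(D+S(\xi))\big)\quad\text{and}\quad O\Big(\kappa\sqrt n\,m\sqrt{(D+C(\xi))(D+S(\xi))}\Big).$$

Substituting $m=1152\,n\kappa^2$ proves (4) and (5). ∎

### F. Proof of Theorem 2

In this proof and the next, $\sigma_1,\sigma_2,\dots$ are independent uniform signs. The variation bounds hold for every choice of signs. A lower bound on the average regret therefore holds for some fixed instance.

Let $\mathcal X$ be the unit ball and $f_t(x)=\frac12\|x-u_t\|^2$. Divide time into blocks of $q$ rounds, numbered from $0$. Call the blocks $0,q,2q,\dots,(Bq-1)q$ *random*. In the $i$th round of a block, set $u_t=\sigma_te_{q+i}$ if the block is random, and $u_t=e_i$ otherwise.

The random blocks contain $Bq^2$ rounds. Each costs at least $1/2$ in expectation, since $x_t$ is independent of $\sigma_t$. It remains to bound the variation at each lag $k$.

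- If $q\nmid k$, the distance always equals $\sqrt2$, so its variation is zero.
- If $q\mid k$ and $q^2\nmid k$, the rounds $t$ and $t-k$ are never both in random blocks. The distance is $0$ or $\sqrt2$. It changes only when $t$ or $t-k$ enters or leaves a random block, so its variation is at most $4Bq\sqrt2\le6Bq$.
- If $q^2\mid k$, the distance is at most $2$ and is nonzero for at most $2Bq^2$ values of $t$. Its variation is at most $8Bq^2$.

Among the lags $1,\dots,K$, at most $K/q$ are of the second type and at most $K/q^2$ are of the third. Thus $S_T\le14B$. ∎

### G. Proof of Theorem 3

We first construct a well-separated rigid orbit. Let

$$\xi_t=k^{-1/2}(e^{it\omega_1},\dots,e^{it\omega_k})\in\mathbb C^k=\mathbb R^{2k},\qquad\alpha=\tfrac12T^{-1/k}.$$

Draw $\omega$ uniformly from $[-\pi,\pi]^k$. For an integer $j\neq0$, the reduction $\vartheta$ of $j\omega$ modulo $2\pi$ is also uniform on this cube, and $\|\xi_j-\xi_0\|\ge2\|\vartheta\|/(\pi\sqrt k)$. The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. Hence

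$$\Pr\big(\|\xi_j-\xi_0\|<\alpha\big)\le\big(\alpha\sqrt{2\pi e}/4\big)^k<1/T .$$

By a union bound, we can fix $\omega$ so that $\|\xi_t-\xi_s\|\ge\alpha$ whenever $0<|t-s|\le T$.

We also use Kirszbraun's theorem [16]: a Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to $\mathbb R^d$ with the same constant.

*(a)* Let $\ell=T/B$, $\delta=1/(2\ell)$ and $h=\alpha\sqrt\delta/4$. Put $\rho_t=(1-\delta)^{(t-1)\bmod\ell}$, which lies in $[1/2,1]$. Let $\mathcal X$ be the product of the unit ball of $\mathbb R^{2k}$ with $[-h,h]$, and let

$$f_t(x',x'')=\tfrac12\|x'-\rho_t\xi_t\|^2+\tfrac12(x''-\sigma_t)^2 .$$

The minimizer is $u_t=(\rho_t\xi_t,\,h\sigma_t)$. For $t<T$, define

$$\Phi(u_t)=\big((1-\delta)\rho_t\xi_{t+1},\ h\sigma_{t+1}\big).$$

For $s\ne t$, the quantity $Y=\|\rho_t\xi_t-\rho_s\xi_s\|^2$ is at least $\rho_t\rho_s\|\xi_t-\xi_s\|^2\ge\alpha^2/4$. Since $4h^2=\delta\alpha^2/4$,

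$$\|\Phi(u_t)-\Phi(u_s)\|^2\le(1-\delta)Y+4h^2\le Y\le\|u_t-u_s\|^2 .$$

So $\Phi$ extends to a nonexpansive map. The path deviates from it only at the $B-1$ resets of $\rho_t$, each time by at most $1/2$. This proves the bound on $C_T'(\Phi)$. Proposition 1 then gives $S_T\le3B$, and $C_T\le3T$ follows from $D\le3$.

The last coordinate alone contributes expected regret at least $\frac12-\frac12(1-h)^2\ge h/2$ per round. Finally,

$$\frac{Th}2=\frac{T^{-1/k}\sqrt{TB}}{16\sqrt2}\ge\frac{T^{-1/k}\sqrt{TB}}{23}.$$

*(b)* Let $h=\alpha\sqrt{\eta/2}$ and define $\mathcal X$ as in (a). Put $u_t=(\xi_t,h\sigma_t)$ and $f_t(x)=\frac12\|x-u_t\|^2$. For $s\ne t$,

$$\|u_{t+1}-u_{s+1}\|^2\le\|\xi_t-\xi_s\|^2+2\eta\alpha^2\le(1+\eta)^2\|u_t-u_s\|^2 .$$

Thus $u_t\mapsto u_{t+1}$ extends to a $(1+\eta)$-Lipschitz map. Each round costs at least $h^2/2=\eta T^{-2/k}/16$ in expectation. ∎
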